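# THE COST OF A VARIABLE METRIC IN THE DUAL APPROACH TO NONLINEAR MULTICOMMODITY FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst case of Fukushima's dual algorithm for convex cost multicommodity flows, a proximal cutting plane method whose metric is a diagonal Hessian clipped to an interval $[\mu,\kappa\mu]$, $\kappa>1$. The initial error and the initial distance to the solution are bounded, but the size of the network is not. Put $p(\eta)=1+(\sqrt\kappa-1)^2/(2\eta\sqrt\kappa)$. With unit steps and inner stopping parameter $\beta$, the error is shown to be $O(k^{-1/p})$ after $k$ major iterations and $O(\varepsilon^{1/(p+1)})$ at termination with tolerance $\varepsilon$, where $p=p(1-\beta/2)$. Both orders are attained on networks with specially designed convex costs. The same upper bounds hold with $p=p(m/2)$ for a line search with Armijo parameter $m$ whose steps are bounded and no worse than the unit step. The original line search approaches this exponent as the bound on the steps grows. We also show that the exact variable metric proximal point method has worst-case rate $k^{-2\sqrt\kappa/(1+\kappa)}$ on general convex functions, and that dimension $O(\log^2k)$ suffices to attain it.

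## 1. Introduction

Traffic assignment and routing in communication networks can both be treated through a nonsmooth dual problem with one variable for each arc. Fukushima [7] solved this problem by a proximal cutting plane method in which the metric follows the second derivatives of the conjugate arc costs. He proved that, if the eigenvalues of the metrics are at most $\lambda$, the method stops at a point $u^k$ with

$$F(u^k)-F(u^*)\le\sqrt{2\lambda\varepsilon}\,\|u^k-u^*\|+\varepsilon. \tag{1}$$

Here $F$ is the dual objective, $u^*$ a minimizer and $\varepsilon$ the tolerance. His proof allows $O(1/\varepsilon)$ major iterations. Experience with a fixed metric suggests that $\|u^k-u^*\|$ could be controlled by the initial data. The final error would then be $O(\sqrt\varepsilon)$, and $O(1/\sqrt\varepsilon)$ major iterations would suffice.

In this paper, we determine how much of this improvement is possible. Let the eigenvalues of the metrics lie in $[\mu,\lambda]$, and put

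$$\kappa=\frac\lambda\mu,\qquad p(\eta)=1+\frac{(\sqrt\kappa-1)^2}{2\eta\sqrt\kappa}. \tag{2}$$

Consider all networks and starting points for which the initial error and distance are at most one. With unit steps, the worst final error has order $\varepsilon^{1/(p+1)}$ and the worst number of major iterations has order $\varepsilon^{-p/(p+1)}$, where $p=p(1-\beta/2)$. Thus the clipping ratio and the inner stopping parameter enter the exponent. With the line search of [7], the lower bounds hold for every $p$ with $1\le p<p(m/2)$. For the parameter values used in [7], the two exponents are about $9.1$ and $82$. The cause is a drift: the iterates can move steadily away from the solution while the objective decreases.

The convergence rates known to us either exclude this drift or absorb it in a constant. For a fixed metric, the proximal point method has rate $O(1/k)$ [8], and bundle methods with scalar proximal terms are analyzed in [4,5,9]. Convergence of variable metric proximal methods is studied in [2,3]. The closest results are those of Bonettini and Prato [1] and Salzo [11], who obtain rates $O(1/k)$ and $o(1/k)$ for scaled gradient and forward-backward methods under summability conditions on the metrics. With eigenvalue bounds alone, estimates such as those of [10] involve the radius of the initial level set, which the initial error and distance do not control. Under strong convexity, the variation of the metric only changes the linear rate [13]. We know of no earlier determination of the rate in terms of the initial error and distance under eigenvalue bounds alone. Our lower bounds use the familiar device of interpolating prescribed subgradients by a maximum of affine functions (see [12]), and the graphs of large girth of Erdős and Sachs [6].

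Section 2 recalls the problem and the algorithm, and Section 3 proves the upper bounds. Section 4 constructs a drifting sequence and settles the case of exact proximal steps. In Section 5, the sequence is turned into a run of the algorithm on a network. Section 6 discusses the consequences and the limits of the results.

## 2. The Dual Problem and the Algorithm

Take a directed network with arc set $A$ and commodity set $J$. Commodity $j$ has demand $D_j$ between its own origin and destination. The cost $f_a$ of the total flow on arc $a$ is a closed convex function. It is strictly convex and nondecreasing on its domain, an interval starting at $0$, and is superlinear if that interval is unbounded. Let $\alpha_a$ be its right derivative at $0$. The dual problem derived in [7] is

$$\min_{u\ge\alpha}\ F(u)=\sum_{a\in A}f_a^*(u_a)-\sum_{j\in J}D_j\operatorname{dist}_j(u), \tag{3}$$

where $\operatorname{dist}_j(u)$ is the length of a shortest chain for commodity $j$ under arc lengths $u$. If these chains are unique, then $F$ is differentiable at $u$. Its partial derivative for arc $a$ is then $(f_a^*)'(u_a)$ minus the demand whose shortest chains use $a$.

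The algorithm has parameters $\varepsilon>0$ and $\beta,m\in(0,1)$. Major iteration $k$ starts from $z^0=u^k$ and a positive definite matrix $B_k$. At inner iteration $i$, let $F_i\le F$ be the maximum of the linearizations of $F$ at $z^0,\dots,z^{i-1}$. Let $z^i$ and $\psi$ be the solution and the value of

$$\min_{z\ge\alpha}\ F_i(z)+\tfrac12(z-u^k)^TB_k(z-u^k). \tag{4}$$

Write $d=z^i-u^k$, $q=d^TB_kd$ and $v=F(u^k)-\psi$. The algorithm stops if $v\le\varepsilon$. Otherwise it accepts $d$ if

$$F(u^k)-F(u^k+d)\ge(1-\beta)v+q/2, \tag{5}$$

and performs another inner iteration if (5) fails. This is test (20) of [7], rearranged. After accepting $d$, it sets $u^{k+1}=u^k+t_kd$, where

$$t_k\ge1,\qquad u^{k+1}\ge\alpha,\qquad F(u^k)-F(u^{k+1})\ge mt_k\{(1-\beta)\varepsilon+q/2\}. \tag{6}$$

By (5), the unit step always satisfies (6). The metric recommended in [7, Sec. 5.2] is

$$B_k=\operatorname{diag}\Big(\min\big\{\lambda,\max\{\mu,(f_a^*)''(u_a^k)\}\big\}\Big). \tag{7}$$

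We need only the following property of the line search in [7, Sec. 5.4]. An exact line search also has it.

**(P)** If the largest feasible step $t_{\max}$ is finite and satisfies (6), and $F$ is differentiable at $u^k+t_{\max}d$ with negative slope along $d$, then $t_k=t_{\max}$.

By the *exact proximal method* we mean the iteration that solves (4) with $F$ in place of $F_i$ and takes unit steps. It satisfies (5) with $\beta=0$.

Throughout, $0<\mu<\lambda$, $\sigma=\sqrt\kappa$ and $\nu=\sqrt{\mu\lambda}$. We write $\delta_k=F(u^k)-F(u^*)$. The symbol $\asymp$ denotes equality up to positive constant factors.

## 3. Upper Bounds

In this section, $F$ may be any finite convex function with a minimizer $u^*$ over $u\ge\alpha$. The $B_k$ may be any symmetric matrices with eigenvalues in $[\mu,\lambda]$. We consider two step rules.

**(U)** All steps are unit steps. Put $\eta=1-\beta/2$ and $T=1$. This includes the exact proximal method, with $\eta=1$.

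**(L)** All steps satisfy (6), $t_k\le T$ and $F(u^{k+1})\le F(u^k+d)$. Put $\eta=m/2$.

In either case, let $p=p(\eta)$ and

$$V_k=\frac\nu2\|u^k-u^*\|^2,\qquad W=\delta_1^{p-1}\Big(V_1+\frac{\sigma T^2}{1-\beta}\,\delta_1\Big).$$

The first proposition limits the drift.

**Proposition 1.** Under (U) or (L), every iterate satisfies $V_k\delta_k^{p-1}\le W$.

*Proof:* Optimality in (4) gives $F(y)\ge F_i(z^i)-d^TB_k(y-z^i)$ for all $y\ge\alpha$. Since $F_i(z^i)=F(u^k)-v-q/2$, this reads

$$F(y)\ge F(u^k)-v+q/2-d^TB_k(y-u^k).$$

Put $x=u^k-u^*$. The choices $y=u^k$ and $y=u^*$ yield

$$q\le2v,\qquad x^TB_kd\le v-\delta_k. \tag{8}$$

Suppose that $\delta_k>0$ and that a step is taken, and let $\Delta=\delta_k-\delta_{k+1}$. By (5), (6) and (8), both rules give

$$\Delta\ge(1-\beta)v+q/2,\qquad \Delta\ge\eta t_kq. \tag{9}$$

For $b\in[\mu,\lambda]$ we have $|\nu b^{-1/2}-b^{1/2}|\le\sqrt\lambda-\sqrt\mu$. Hence

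$$
\begin{aligned}
\nu x^Td-x^TB_kd&=x^T(\nu B_k^{-1/2}-B_k^{1/2})B_k^{1/2}d\\
&\le(\sqrt\lambda-\sqrt\mu)\|x\|\sqrt q\ \le\ \delta_k+\frac{(\sqrt\lambda-\sqrt\mu)^2\|x\|^2q}{4\delta_k}.
\end{aligned}
$$

As $(\sqrt\lambda-\sqrt\mu)^2=2\nu\eta(p-1)$, adding the second inequality of (8) gives

$$\nu x^Td\le v+\eta(p-1)V_kq/\delta_k.$$

Also $\nu\|d\|^2\le\sigma q$. Expanding $V_{k+1}$ and using (9), we obtain

$$V_{k+1}\le V_k\Big(1+(p-1)\frac{\Delta}{\delta_k}\Big)+\frac{\sigma T^2}{1-\beta}\Delta.$$

Now $(1-s)^{p-1}(1+(p-1)s)\le1$ for $0\le s\le1$. Therefore

$$V_{k+1}\delta_{k+1}^{p-1}\le V_k\delta_k^{p-1}+\frac{\sigma T^2}{1-\beta}\delta_1^{p-1}(\delta_k-\delta_{k+1}),$$

and summation completes the proof. □

**Proposition 2.** Under (U) or (L),

$$\delta_{k+1}\le\Big(\frac{16\sigma W}{p(1-\beta)k}\Big)^{1/p}.$$

The error at termination is at most $(16\sigma W\varepsilon)^{1/(p+1)}$. For $\varepsilon\le1$, the number of major iterations is $O(\varepsilon^{-p/(p+1)})$, with a constant depending only on $\sigma$, $W$, $p$ and $\beta$.

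*Proof:* From (8),

$$\delta_k\le v+\sqrt{\lambda q}\,\|x\|\le v+2\sqrt{\sigma V_kv}. \tag{10}$$

So either $v\ge\delta_k/2$ or $16\sigma V_kv\ge\delta_k^2$. By Proposition 1 and $W\ge\delta_1^p$, both alternatives imply

$$v\ge\delta_k^{p+1}/(16\sigma W).$$

At termination $v\le\varepsilon$, which gives the bound on the final error. If a step is taken and $\delta_{k+1}>0$, then convexity of $s^{-p}$ and (9) give

$$\delta_{k+1}^{-p}-\delta_k^{-p}\ge p\,\delta_k^{-p-1}\Delta\ge\frac{p(1-\beta)}{16\sigma W}.$$

Summation proves the first assertion. After $\lceil\varepsilon^{-p/(p+1)}\rceil$ steps the error is therefore $O(\varepsilon^{1/(p+1)})$. Every further step reduces it by at least $(1-\beta)\varepsilon$, and the iteration bound follows. □

## 4. A Drifting Sequence and Its Properties

The estimate of $x^Td$ above is tight when the eigenvalues of $B_k$ are $\mu$ and $\lambda$ and the step is suitably aligned with $x$. We shall keep this alignment at every step. Coordinates with metric $\mu$ will grow by a factor $1+\sigma h$, and those with metric $\lambda$ will shrink by a factor $1-h$. The difficulty is to schedule growth and shrinkage so that all the resulting subgradients belong to one convex function. We describe the schedule by a Markov chain. Probability is only a bookkeeping device here, and the example is deterministic.

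Fix $\eta_0\in(0,1]$ and let $\eta\in[\eta_0,1]$. Put

$$\gamma=\frac{\sigma-1}2,\qquad\omega=\sqrt{\gamma^2+\eta\sigma}.$$

Then $\omega>\gamma$ and $\gamma\pm\omega\in[-1,\sigma]$. For $h>0$, define

$$\rho=1+\gamma h,\qquad\rho_1=\rho+\omega h,\qquad\rho_2=\rho-\omega h,$$

$$N=1+2\gamma h+(2\gamma^2+\sigma)h^2,\qquad N_1=N+2\omega\rho h,$$

$$\phi=1-\frac N{N_1}=\frac{2\omega\rho h}{N_1},\qquad \pi=\frac{1-\eta\sigma h/\gamma}{N}=\frac{\gamma\rho-\omega^2h}{\gamma N}.$$

A random variable $\xi$ with values in $\{\sigma,-1\}$ satisfies

$$\xi(2\gamma-\xi)=-\sigma. \tag{11}$$

If its mean is $\gamma\pm\omega$, its variance is consequently $(1-\eta)\sigma$. The variable $1+h\xi$ then has mean $\rho\pm\omega h$ and second moment $N\pm2\omega\rho h$. In particular,

$$\rho\rho_1\le\rho_1^2\le N_1,\qquad \rho^2<N. \tag{12}$$

As $h\to0$, we have $\pi=1-(\gamma+\omega^2/\gamma)h+O(h^2)$ and $\rho_1/N_1=1-(\gamma+\omega)h+O(h^2)$. Since $\omega>\gamma$, there is an $\bar h\in(0,1)$, depending only on $\sigma$ and $\eta_0$, such that

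$$\tfrac12\le\pi\le\rho_1/N_1<1,\qquad N_1\le2\rho\rho_1\qquad(0<h\le\bar h). \tag{13}$$

Take numbers $h_k\in(0,\bar h]$ and $c_1,R_1>0$, and set

$$c_{k+1}=\pi(h_k)c_k,\qquad R_{k+1}^2=N(h_k)R_k^2,\qquad y_k=\gamma c_kR_k^2,\qquad w_k=\sigma h_ky_k/\gamma.$$

Let $S_1,\dots,S_n$ be a Markov chain on $\{1,2\}$ with $S_1$ uniform. State 2 is absorbing, and the chain moves from $S_k=1$ to $S_{k+1}=2$ with probability $\phi(h_k)$. Given the chain, let $\xi_1,\dots,\xi_n\in\{\sigma,-1\}$ be independent, with mean $\gamma+\omega$ if $S_k=1$ and $\gamma-\omega$ if $S_k=2$. Define

$$X_k=R_1\prod_{i<k}(1+h_i\xi_i),\qquad G_k=c_k(2\gamma-\xi_k)X_k.$$

We regard a random variable $Y$ as the vector with coordinates $\sqrt{\Pr(o)}\,Y(o)$, where $o$ ranges over the outcomes of positive probability. Thus $Y^TZ=E[YZ]$. Let $B_k$ be the diagonal matrix with entry $\mu$ where $\xi_k=\sigma$ and entry $\lambda$ where $\xi_k=-1$.

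**Proposition 3.** If $\bar h$ is sufficiently small, depending only on $\sigma$ and $\eta_0$, the following hold for indices in $\{1,\dots,n\}$.

(i) $\|X_k\|=R_k$, $\ B_k(X_{k+1}-X_k)=-\nu(h_k/c_k)G_k$, and
$$G_k^TX_k=y_k,\qquad G_k^TX_{k+1}=y_k-w_k,\qquad y_{k+1}=y_k-\eta w_k.$$

(ii) $G_i^TX_j\le y_j$. The inequality is strict if $i\ne j$ and $\eta<1$.

(iii) $G_{k+1}^TX_k\ge y_k-\eta w_k/2$.

(iv) With constants depending only on $\sigma$ and $\eta_0$,
$$c_k-c_{k+1}\asymp h_kc_k,\qquad \Big(\frac{y_k}{y_1}\Big)^{p(\eta)}=\frac{c_k}{c_1}\exp\Big(O\Big(\sum_{i<k}h_i^2\Big)\Big).$$

*Proof:* We first claim that

$$E[X_k^2;S_k=1]=E[X_k^2;S_k=2]=R_k^2/2. \tag{14}$$

This is true for $k=1$. If it holds for $k$, the total second moment is multiplied by $N$ at the next step. The part in state 1 is multiplied by $(1-\phi)N_1=N$, so the claim follows by induction.

Now (14) gives $\|X_k\|=R_k$ and $G_k^TX_k=y_k$, and (11) gives $G_k^T(X_{k+1}-X_k)=-w_k$. The formula involving $B_k$ follows by checking the two values of $\xi_k$, using $\mu\sigma=\nu$ and $\lambda=\nu\sigma$. Finally $y_{k+1}/y_k=\pi N=1-\eta\sigma h_k/\gamma$. This proves (i).

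For (ii), introduce

$$e=\begin{pmatrix}1\\1\end{pmatrix},\qquad b=\begin{pmatrix}\gamma-\omega\\ \gamma+\omega\end{pmatrix},\qquad M=\begin{pmatrix}\rho_1(1-\phi)&\rho_1\phi\\0&\rho_2\end{pmatrix},$$

and let $M_k$ be $M$ at $h=h_k$. Its $(s,t)$ entry is $E[1+h_k\xi_k;\,S_{k+1}=t\mid S_k=s]$.

Suppose first that $i\ge j$. By (14) and the Markov property,

$$G_i^TX_j=\tfrac12R_j^2c_i\,e^TM_j\cdots M_{i-1}b. \tag{15}$$

Let $\mathcal C$ be the cone of row vectors generated by $(1,1)$ and $(0,1)$. By (13), $\rho_1\phi\ge\omega h$, which implies $\mathcal CM\subset\mathcal C$. We claim that

$$\pi\,rMb<rb\qquad(0\ne r\in\mathcal C). \tag{16}$$

For $r=(0,1)$, this follows from $\pi\rho_2<1$. For $r=(1,1)$, (12) gives $\rho_1\phi\le2\omega h$, so

$$e^TMb=2\gamma\rho+2\omega(\rho_1\phi-\omega h)\le2(\gamma\rho+\omega^2h). \tag{17}$$

Hence $\pi e^TMb\le2(\gamma^2\rho^2-\omega^4h^2)/(\gamma N)<2\gamma=e^Tb$. This proves (16). It follows that (15) decreases strictly in $i$, starting from the value $y_j$ at $i=j$.

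Suppose next that $i<j$. Given $S_i$, the covariance of $2\gamma-\xi_i$ and $1+h_i\xi_i$ is $-h_i(1-\eta)\sigma$. All factors $1+h_l\xi_l$ are positive, and therefore

$$G_i^TX_j\le\tfrac12c_iR_i^2\,b^TM_i\cdots M_{j-1}e, \tag{18}$$

with strict inequality if $\eta<1$. The cone $\mathcal C'$ generated by $e$ and $(1,0)^T$ satisfies $M\mathcal C'\subset\mathcal C'$. Moreover,

$$b^TMr\le\pi N\,b^Tr\qquad(r\in\mathcal C').$$

Indeed, for $r=e$ both sides equal $2(\gamma-\eta\sigma h)$. For $r=(1,0)^T$, the inequality is equivalent to $\pi\le\rho_1/N_1$, because $\gamma-\omega<0$. Since $c_{i+1}R_{i+1}^2=\pi Nc_iR_i^2$, the right side of (18) is nondecreasing in $i$. At $i=j$ it equals $y_j$. This proves (ii).

The two sides of the inequality in (17) differ by $O(h^2)$, and $\rho^2/N=1+O(h^2)$. Hence (15) gives $G_{k+1}^TX_k=y_k(1+O(h_k^2))$. Since $w_k=\sigma h_ky_k/\gamma$, (iii) holds for small $\bar h$.

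Finally, $\gamma+\omega^2/\gamma=p(\eta)\,\eta\sigma/\gamma$. Thus $\log(c_{k+1}/c_k)$ and $p(\eta)\log(y_{k+1}/y_k)$ both equal $-(\gamma+\omega^2/\gamma)h_k+O(h_k^2)$. This gives (iv). □

The case $\eta=1$ shows that Proposition 2 is sharp for exact steps. Note that $1/p(1)=2\sqrt\kappa/(1+\kappa)$ is the constant familiar from the Kantorovich inequality.

**Proposition 4.** For every $K\ge3$, there are a piecewise linear convex function of $O(\log^2K)$ variables, a starting point with error and distance to a minimizer at most one, and diagonal metrics with entries in $\{\mu,\lambda\}$, for which $K$ exact proximal steps leave an error of at least $C^{-1}K^{-2\sqrt\kappa/(1+\kappa)}$. The constants depend only on $\mu$ and $\lambda$.

*Proof:* Take $\eta=1$ and $c_1=\bar h$, and fix $R_1\le1$ with $\nu y_1\le1$. Put

$$\tau=\frac{\bar h}{2\log K},\qquad n_k=\lceil\tau/c_k\rceil,\qquad h_k=n_kc_k.$$

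Then $h_k\ge\tau$, and either $h_k=c_k$ or $h_k\le2\tau$. In particular $h_k\le\bar h$.

Let $l$ be the least index with $n_1+\dots+n_l\ge K$. By (13) and Proposition 3(iv), $1/c_{k+1}-1/c_k\asymp n_k$ and $\log(c_k/c_{k+1})\asymp h_k$. Hence $1/c_{l+1}\le2/c_l=O(K)$ and $\sum_{k\le l}h_k=O(\log K)$. It follows that $l=O(\log^2K)$ and

$$\sum_{k\le l}h_k^2\le\sum_{k\le l}h_kc_k+2\tau\sum_{k\le l}h_k=O(1).$$

Proposition 3(iv) now gives $\nu y_{l+1}\ge C^{-1}K^{-1/p(1)}$.

Use the chain of length $n=l+1$. As $\eta=1$, the state $S_k$ determines $\xi_k$, so there are only $l+2$ outcomes. Define

$$\Phi(x)=\nu\max\{0,G_1^Tx,\dots,G_l^Tx\},$$

which is minimized at $0$. By Proposition 3(i) and (ii), the piece $\nu G_k^Tx$ is active at $X_k$ and $X_{k+1}$, and hence on the segment between them. Also $X_{k+1}-X_k=-n_k\nu B_k^{-1}G_k$. So $n_k$ exact proximal steps with metric $B_k$ lead from $X_k$ to $X_{k+1}$. After $K$ steps from $X_1$, the error is still at least $\Phi(X_{l+1})=\nu y_{l+1}$. □

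## 5. Networks on Which the Algorithm Is Slow

For the algorithm of [7], the function must have the form (3), the metrics must arise from (7), and the steps must be those the algorithm selects. We first show that these requirements can be met for any sequence satisfying a list of strict inequalities.

A *pattern* consists of a number $T\ge1$, diagonal matrices $B_1,\dots,B_{K+1}$ with entries in $\{\mu,\lambda\}$, and vectors $x^k,g^k$ and numbers $\Phi_k$ for $0\le k\le K+1$. Put

$$d^k=-B_k^{-1}g^k,\quad q_k=(d^k)^TB_kd^k,\quad \ell_k(x)=\Phi_k+(g^k)^T(x-x^k),\quad\Phi=\max_k\ell_k.$$

We require $x^0=g^0=0$, $\|x^1\|<1$ and $\Phi_1-\Phi_0<1$. For $1\le k\le K$, we require $x^{k+1}=x^k+Td^k$ and the following conditions.

**(C1)** $\ell_i(x^j)<\Phi_j$ for all distinct $i,j\in\{0,\dots,K+1\}$.

**(C2)** $q_{K+1}<2\varepsilon<q_k$.

**(C3)** $\Phi(x^k+d^k)<\Phi_k-(1-\beta/2)q_k$.

**(C4)** If $T>1$, then $\Phi_k-\Phi_{k+1}>mT\{(1-\beta)\varepsilon+q_k/2\}$ and $(g^{k+1})^Td^k<0$.

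**Proposition 5.** For every pattern, there are an uncapacitated problem (3) with twice continuously differentiable $f_a^*$ and a starting point with $\|u^1-u^*\|\le1$ and $\delta_1\le1$, on which the algorithm with metrics (7) behaves as follows.

(i) If $T=1$, the unit step is the only feasible step at each iteration. If $T>1$, any line search with property (P) takes $t_k=T$, and (L) holds.

(ii) With these steps, each major iteration has one inner iteration, and the shortest chains at each $u^k$ are unique.

(iii) The run stops at $u^{K+1}$, with $\delta_{K+1}\ge(\Phi_{K+1}-\Phi_0)/2$.

*Proof:* All inequalities in the definition of a pattern are strict. We may therefore perturb $x^1,g^1,\dots,g^{K+1}$ and recompute the $x^k$, keeping the $\Phi_k$. We do this so that the $g^k$ are rational and, for each coordinate $a$, the numbers $x_a^0,\dots,x_a^{K+1}$ are distinct. Let $r_{ka}\in\{1,\dots,K+2\}$ be the rank of $x_a^k$ among them, in increasing order.

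Choose an integer $P>\max|g_a^k|$ and a number $U$ such that $U-1$ exceeds all $|x_a^k|$ and $|x_a^k+d_a^k|$. Let $Q$ be a large multiple of a common denominator of the $g^k_a$. Define positive integers

$$n_{ka}=Q(P-g_a^k)+r_{ka},\qquad n_k=\sum_an_{ka}=O(Q).$$

In this proof, the constants in $O(\cdot)$ do not depend on $Q$ or on the graph $H$ below.

*The network.* Let $H$ be a simple bipartite graph, regular of degree $\sum_kn_k$. Its girth may be taken arbitrarily large: regular graphs of any degree at least three and arbitrarily large girth exist [6], and we may pass to the bipartite double cover. By König's theorem, the edges can be colored with the triples $(k,a,i)$, $1\le i\le n_{ka}$, so that each color occurs once at each vertex. One side of $H$ is the set $J$ of commodities. The vertices on the other side are called sites.

Each site contains one *shared arc* of each type $a$, with its own end nodes. Each commodity has its own origin and destination, demand $1/Q$, and routes numbered $0,\dots,K+1$. Its route $k$ passes, in a fixed order of the pairs $(a,i)$, through the shared arc of type $a$ at the site reached by color $(k,a,i)$. These shared arcs are joined to each other and to the terminals by $n_k+1$ new arcs, called *connectors*. Each commodity also has $K$ direct arcs from origin to destination, called *timers*. If all commodities use route $k$, every shared arc of type $a$ carries flow $n_{ka}/Q$.

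*The costs.* Call $\theta\in C^2(\mathbb R)$ admissible if $\theta=0$ on $(-\infty,0]$, $\theta''>0$ on $(0,\infty)$ and $\theta'(s)\to\infty$ as $s\to\infty$. For $\alpha\ge0$, the conjugate of $\theta(\cdot-\alpha)$ has domain $[0,\infty)$ and a derivative increasing strictly from $\alpha$ to infinity. It is therefore an arc cost of the kind required in Section 2. At finitely many positive points, we may prescribe increasing positive values of $\theta'$ and arbitrary positive values of $\theta''$.

A shared arc of type $a$ receives an admissible conjugate cost $\theta_a$ with

$$\theta_a'(1)=P,\qquad\theta_a'(U+x_a^k)=P+\frac{r_{ka}}Q,\qquad\theta_a'(2U)=P+\frac{K+3}Q,$$

and with $\theta_a''(U+x_a^k)=(B_k)_{aa}$ for $k\ge1$. Thus

$$\theta_a'(U+x_a^k)-n_{ka}/Q=g_a^k. \tag{19}$$

Connectors and timers receive conjugate costs $Q^{-2}\theta(s)$, where $s=Q(u-\alpha)$ and $\theta$ is admissible and independent of $Q$. For connectors we require $\theta''\le\mu/(2T)$, and define $s^*$ by $\theta'(s^*)=1$. For timers we require

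$$\theta'(s_i)=\mu i/T,\qquad\theta''(s_i)=\mu\qquad\text{at } s_i=i(i+1)/2,\quad1\le i\le K.$$

The connectors of route $k$ have the lower bound $\alpha^{(k)}$ determined by

$$(n_k+1)\alpha^{(k)}+Un_k=Q(\Lambda-\ell_k(0)),$$

where $\Lambda$ is so large that all $\alpha^{(k)}\ge1$.

Let $\bar s=\max\{s^*,s_K,(K+1)T/\mu\}$. For $x$ with all $|x_a|<U-1$, say that $u$ *represents* $x$ if every shared arc of type $a$ has length $U+x_a$ and every other arc has $0\le s\le\bar s$. At such points, all route lengths are less than a number $\Gamma$ independent of $H$. Give the timers the lower bound $\Gamma$, and take the girth of $H$ greater than $2\Gamma$.

*Shortest chains.* At a representing point, every shortest chain is a route. Timers are too long. Any other chain between the terminals of a commodity alternates between connectors and shared arcs. Divide its connectors into maximal runs belonging to the same commodity.

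The edges of $H$ at a commodity lead to distinct sites. Hence each run follows a single route, and each intermediate run begins and ends at different sites. If there is only one run, the chain is a route. Otherwise, the owners of the runs and the sites where ownership changes form a closed walk in $H$ that never immediately reverses an edge. Such a walk contains a cycle. The chain then has more than $\Gamma$ connectors, so it is longer than every route.

If $u$ represents $x$, the length of route $k$, divided by $Q$, is

$$\Lambda+P\sum_ax_a-\ell_k(x)+O(1/Q). \tag{20}$$

Moreover $\theta_a(U+x_a)=\theta_a(U)+Px_a+O(1/Q)$. Each commodity has $O(Q)$ connectors and timers, each with conjugate cost $O(Q^{-2})$. Consequently,

$$F(u)/|J|=\text{const}+\Phi(x)+O(1/Q). \tag{21}$$

By (20) and (C1), when $Q$ is large, route $k$ is the unique shortest chain of every commodity at any point representing $x^k$.

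Let $u^*$ represent $x^0$, with $s=s^*$ on the connectors of route 0 and $s=0$ on all other connectors and timers. By (19), $\nabla F(u^*)=0$, so $u^*$ is optimal. Let $u^1$ represent $x^1$, with $s=0$ on the connectors and $s=s_i$ on the $i$th timer of each commodity. Then

$$\|u^1-u^*\|^2/|J|=\|x^1\|^2+O(1/Q). \tag{22}$$

*The run.* For the moment, use the tolerance $|J|\varepsilon$. Suppose inductively that $u^k$ represents $x^k$, that $s\le(k-1)T/\mu$ on the connectors, and that timer $i$ is at $s_{i-k+1}$ if $i\ge k$ and at $0$ otherwise.

Rule (7) gives the entry $(B_k)_{aa}$ on shared arcs of type $a$, and $\mu$ on all other arcs. Let $d$ be the negative gradient multiplied by the inverse of this metric. Its effect on the three kinds of arc is as follows.

- On shared arcs of type $a$, it equals $d_a^k$, by (19).
- On a connector, it changes $s$ by an amount between $-s/(2T)$ and $1/\mu$.
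- On a timer at $s_i$, it changes $s$ by $-i/T$. A timer at $0$ stays there.

Thus $u^k+d$ is feasible and is the first trial point. For this point,

$$v=q/2,\qquad q/|J|=q_k+O(1/Q).$$

For large $Q$, condition (C2) makes the algorithm stop if $k=K+1$ and continue if $k\le K$. In the latter case, (C3) and (21) show that (5) holds at once. The point $u^k+Td$ represents $x^{k+1}$ and satisfies the next induction hypothesis. Timer $k$ reaches its lower bound there, so $t_{\max}=T$.

If $T=1$, no other step is feasible. If $T>1$, then (C4) and (21) give (6) for $t_k=T$. Furthermore,

$$\nabla F(u^k+Td)^Td/|J|=(g^{k+1})^Td^k+O(1/Q)<0.$$

Property (P) therefore selects $T$, and convexity gives $F(u^k+Td)\le F(u^k+d)$. This completes the induction.

*Scaling.* Replace each $f_a^*(u_a)$ by $f_a^*(|J|^{1/2}u_a)/|J|$, and divide the demands and the starting point by $|J|^{1/2}$. Second derivatives at corresponding points are unchanged, while objective values and squared distances are divided by $|J|$. The run just described becomes a run with tolerance $\varepsilon$. The bounds on the initial data and on $\delta_{K+1}$ now follow from (21) and (22) for large $Q$. □

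We can now prove the main result.

**Proposition 6.** Fix $0<\mu<\lambda$ and $\beta,m\in(0,1)$. Let either (a) $\eta=1-\beta/2$, or (b) $m/2<\eta<1$, and put $p=p(\eta)$. For every sufficiently small $\varepsilon$, there are an uncapacitated problem (3) and a starting point with $\|u^1-u^*\|\le1$ and $\delta_1\le1$, on which the algorithm with metrics (7) stops at $u^{K+1}$, where

$$K\asymp\varepsilon^{-p/(p+1)},\qquad\delta_{K+1}\ge C^{-1}K^{-1/p}\asymp\varepsilon^{1/(p+1)}.$$

In case (a), this holds for every line search satisfying (6), and all steps are unit steps. In case (b), it holds for every line search with property (P), and (L) is satisfied. The constants, including $T$ in (L), do not depend on $\varepsilon$.

*Proof:* In Proposition 3, take $\eta_0=\eta$, $c_1=\bar h$ and $h_k=c_k$. By (13) and part (iv), $1/c_{k+1}-1/c_k\asymp1$. Hence $h_k\asymp1/k$ and $\sum h_k^2<\infty$, so

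$$y_k\asymp k^{-1/p},\qquad w_k\asymp k^{-(p+1)/p}. \tag{23}$$

Both sequences decrease. Put $\bar q_k=\nu w_k/T^2$, and choose

$$
\begin{array}{llll}
\text{(a)}&\vartheta=1/4,&T=1,&\tau_k=0;\\
\text{(b)}&\vartheta=(\eta-m/2)/2,&T=3/\vartheta,&\tau_k=2\bar q_k.
\end{array}
$$

In case (b), we have $\vartheta<1/2$, $T>6$ and $\eta T>6$. Define $K$ by

$$\vartheta\bar q_{K+1}\le\varepsilon<\vartheta\bar q_K. \tag{24}$$

Then $K\asymp\varepsilon^{-p/(p+1)}$ by (23).

Use a chain of length $K+2$. Add $K+2$ coordinates, with unit vectors $e_k$ and metric $\mu$, and put $\zeta_k=\sqrt{T\tau_k/\mu}$. In case (b), these coordinates will keep the $k$th affine piece active as far as the trial point. Define

$$x^k=(X_k,\ \zeta_ke_k),\qquad\hat g^k=\frac1T\big(\nu G_k,\ \mu(\zeta_ke_k-\zeta_{k+1}e_{k+1})\big),$$

$$\Phi_k=(\hat g^k)^Tx^k=\nu y_k/T+\tau_k.$$

Fix $R_1$, independently of $\varepsilon$, so small that $\|x^1\|<1$ and $\Phi_1<1$. Proposition 3 gives $x^{k+1}=x^k-TB_k^{-1}\hat g^k$ and

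$$(\hat g^i)^Tx^j<\Phi_j-\tau_j\quad(i\ne j),\qquad\Phi_k-\Phi_{k+1}\ge\eta T\bar q_k>\tau_k, \tag{25}$$

$$(\hat g^k)^TB_k^{-1}\hat g^k=\bar q_k+(\tau_k+\tau_{k+1})/T\in[\bar q_k,2\bar q_k]. \tag{26}$$

Set $g^k=\hat g^k$ for $1\le k\le K$. Complete the data by

$$g^{K+1}=\vartheta\hat g^{K+1},\qquad x^0=g^0=0,\qquad\Phi_0=(1-\vartheta/2)\Phi_{K+1}.$$

Then $\ell_k(x)=(\hat g^k)^Tx$ for $1\le k\le K$, while $\ell_0=\Phi_0$ and $\ell_{K+1}(x)=(1-\vartheta)\Phi_{K+1}+\vartheta(\hat g^{K+1})^Tx$. By (25),

$$\ell_i(x^k)<\Phi_k-\tau_k\qquad(1\le k\le K,\ 0\le i\le K+1,\ i\ne k). \tag{27}$$

The inequalities of (C1) at $x^0$ and $x^{K+1}$ follow from (25) and the definition of $\Phi_0$. Thus (C1) holds. By (24) and (26), $q_k>\varepsilon/\vartheta>2\varepsilon$ for $k\le K$, and $q_{K+1}\le2\vartheta^2\bar q_{K+1}<2\varepsilon$. This is (C2).

In case (a), $\Phi(x^k+d^k)=\Phi_{k+1}=\Phi_k-\eta q_k$, so (C3) holds with equality in place of strict inequality. Repeat the construction with a slightly larger $\eta<1$, keeping $K$, $c_1$ and $R_1$. Then (C1) still holds and (C3) becomes strict. The finitely many numbers $y_k,w_k$ involved depend continuously on $\eta$. For a small enough increase, (C2) and the bounds on the initial data persist, and $y_{K+1}$ changes by at most a factor of two.

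In case (b), (26) gives $q_k\le(1+4/T)\bar q_k$ for $k\le K$. Write $x^k+d^k=(1-1/T)x^k+x^{k+1}/T$. For $i\ne k$, (27) and (C1) imply

$$\ell_i(x^k+d^k)<\Phi_k-2(1-1/T)\bar q_k\le\Phi_k-q_k,$$

since $T>6$. Also $\ell_k(x^k+d^k)=\Phi_k-q_k$. This proves (C3). Next, by (24),

$$m\{(1-\beta)\varepsilon+q_k/2\}<(\vartheta+m/2+2/T)\bar q_k<\eta\bar q_k.$$

Together with (25), this gives the first part of (C4). Proposition 3(iii) gives the second part, because

$$T(\hat g^{k+1})^Td^k=\frac\nu T\big(y_{k+1}-G_{k+1}^TX_k\big)+\tau_{k+1}\le(2-\eta T/2)\bar q_k<0.$$

In both cases we have a pattern, and $\Phi_{K+1}-\Phi_0\asymp K^{-1/p}$ by (23). Proposition 5 completes the proof. □

## 6. Remarks on the Bounds

### 6.1. The termination theorem

The termination theorem [7, Prop. 6] assumes only an upper bound $\lambda$ on the eigenvalues of the metrics. For fixed $\lambda$, the exponent $p(1-\beta/2)$ tends to infinity as $\mu\to0$. Consider constants that depend only on $\lambda$, $\beta$, $m$, the initial error and the initial distance. Proposition 6 shows that there is then no $r>0$ for which the final error is $O(\varepsilon^r)$, or for which the number of major iterations is $O(\varepsilon^{-1+r})$. In particular, $\|u^k-u^*\|$ in (1) cannot be replaced by any function of these data.

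### 6.2. The role of the parameters

The experiments in [7] use $\beta=0.99999$, $m=0.1$, $\mu=200$ and $\lambda=20{,}000$, so that $\kappa=100$. The table gives the exponents for these values of $\beta$ and $m$.

**Table.** The exponent $p$ in the rate $k^{-1/p}$

| $\kappa$ | Exact proximal steps, $p(1)$ | Unit steps, $p(1-\beta/2)$ | Line search, $p(m/2)$ |
|---|---|---|---|
| 4 | 1.25 | 1.50 | 6.00 |
| 9 | 1.67 | 2.33 | 14.33 |
| 100 | 5.05 | 9.10 | 82.00 |

For exact and unit steps, the upper and lower bounds agree up to constant factors. The last column is the smallest exponent valid under (L) for every finite $T$. Although $m$ is regarded in [7] as a minor parameter, the excess $p(m/2)-1$ is proportional to $1/m$.

### 6.3. Scope of the examples

The networks depend on $\varepsilon$ and are very large. Their conjugate costs have rapidly varying second derivatives, which the hypotheses of [7] permit. We make no claim that the lower bounds hold for the polynomial costs used in the experiments of [7].

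Regions of small curvature are necessary. If $(f_a^*)''\ge\mu$ throughout $u_a>\alpha_a$ for every arc, then $V_k\le\sigma\delta_k$. In that case (9) and (10) give geometric decrease of the error under (U) or (L).

## 7. Conclusion

Changing the metric within fixed eigenvalue bounds changes the worst-case convergence exponent of a proximal method. We have determined this exponent for exact proximal steps on convex functions, and for the algorithm of [7] with unit steps on multicommodity flow problems. For line searches satisfying (L), we have determined the best exponent valid for all finite bounds on the step length.

The line search of [7] does not enforce (L). Our lower bound applies to it, but we have not proved a matching upper bound without that condition. It also remains open how small the slow networks can be made.
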